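# Near-Tight Mistake Bounds for Online Kernel Sampling with Rank-One Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the limits of the update behind adaptive online kernel sampling, in which each example enters a ridge regression once and is never revisited. We let the learner choose both the weight and the regression target of every example, by any rule and with unlimited computation. Consider unit-norm data of rank at most $r\ge 23$, separable with margin $\gamma$ and chosen by an adaptive adversary. If the magnitudes of the targets vary by a factor of at most $R$, we prove that the best worst-case number of mistakes is
$$\min\Big\{\frac1{\gamma^2},\; r^2+\frac{r}{\gamma R}\Big\},$$
up to a factor $O(\log r)$ in the lower bound and $O(\log^2(2/\gamma))$ in the upper bound. The bound holds also for $R=\infty$, where the two coefficients of the rank-one update are unrestricted. Hence no update of this form improves on the better of the Perceptron and ellipsoid bounds by more than logarithmic factors.

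## 1 Introduction

Second-order online classifiers keep a covariance matrix next to their weight vector. Yang and Li (2020) build a family of such classifiers for labeling the vertices of a graph. Their predictor is a kernel ridge regression in which example $t$ carries an adaptive weight $a_t$, and a sampling rule decides which examples are kept. Their mistake bound contains a log-determinant of order $r\log T$, where $r$ is the rank of the data, together with a term that depends on the norm of the comparator.

This framework leaves much to the designer, who may change the weights, the query rule and the rule for exploratory updates. One may hope that a good design needs only about $r$ mistakes, up to logarithms. Information is no obstacle, since the Halving algorithm on a net makes $O(r\log(2/\gamma))$ mistakes (Littlestone, 1988). We show that the form of the update is an obstacle, and we measure it.

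**Contribution** We allow the learner to choose the magnitude of each regression target in $[1/R,1]$. The algorithms of Yang and Li have $R=1$. For separable unit-norm data we prove three results.

- With unrestricted coefficients, an adaptive adversary forces $\Omega(\min\{r,1/\gamma\}^2/\log r)$ mistakes (Theorem 3).
- With range $R$ and $r\ge23$, it forces $\Omega(\min\{r/(\gamma R),\,1/(\gamma R)^2\})$ mistakes, even if the learner is told the separator (Theorem 4).
- An explicit kernel algorithm that knows $r$ and $\gamma$ matches these bounds up to logarithms (Theorem 2).

Thus a wider range of targets lowers the mistake bound in proportion to $R$ until it reaches about $r^2$, and no further.

## 2 Related Work

The Perceptron makes at most $1/\gamma^2$ mistakes (Novikoff, 1962). Its second-order relatives include the second-order Perceptron (Cesa-Bianchi et al., 2005), a selective sampling version of it (Cesa-Bianchi et al., 2006), confidence-weighted learning (Crammer et al., 2008) and AROW (Crammer et al., 2009). Input-dependent weights appear in Moroshko and Crammer (2014) and Yang and Li (2020). These works prove upper bounds for particular rules, and our upper bound uses their quadratic potential and determinant argument.

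Rank-one dilation along the current constraint is also the step of Shor's method (Shor, 1985) and of the ellipsoid method, which makes $O(r^2\log(2/\gamma))$ mistakes. See Bland et al. (1981) for a survey and Yang et al. (2009) for its use in online learning. Rescaled Perceptrons also achieve a logarithmic dependence on the margin (Dunagan and Vempala, 2008; Dadush et al., 2020). Cutting-plane methods that reuse old constraints need only about $r\log(1/\gamma)$ steps (Vaidya, 1996).

The closest lower bounds we know of in the literature restrict memory (Marsden et al., 2022; Blanchard, 2024). They do not apply to our learners, which store a full matrix and may remember everything. We use resisting adversaries in the sense of Nemirovski and Yudin (1983), and one step uses greedy load balancing (Graham, 1966).

**Notation.** We write $x\cdot x'$ and $|x|$ for the Euclidean product and norm, and "orthogonal" refers to these. For the learner's current matrix $A$, we write $\langle x,x'\rangle=x^\top A^{-1}x'$ and $\|x\|^2=\langle x,x\rangle$. Vectors with $\langle x,x'\rangle=0$ are called *uncorrelated*. We put $U_+=\max\{U,0\}$. Constants in $O$ and $\Omega$ are absolute.

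## 3 Problem Setting

The examples are $(\phi_t,y_t)$ with $|\phi_t|=1$ and $y_t=\pm1$. The feature vectors lie in a space of dimension $r$. Put $z_t=y_t\phi_t$. The sequence has *margin* $\gamma\in(0,1]$ if some unit vector $u$ has $u\cdot z_t\ge\gamma$ for all $t$.

**Definition 1.** *A rank-one learner starts from $A=bI$ with $b>0$, and $v=0$. It predicts with $w=A^{-1}v$ and makes a mistake if $w\cdot z_t\le0$. It then chooses $a_t\ge0$ and $c_t\in\mathbb R$ by any rule and sets*
$$A\leftarrow A+a_tz_tz_t^\top,\qquad v\leftarrow v+c_tz_t .$$
*It has range $R<\infty$ if always $c_t=a_t\theta_t$ with $\theta_t\in[1/R,1]$. Range $\infty$ means no restriction.*

For finite $R$, the vector $w$ minimizes $b|w|^2+\sum_t a_t(\theta_ty_t-w\cdot\phi_t)^2$. Skipping an example is the choice $a_t=c_t=0$.

Let $M^*(r,\gamma,R)$ be the smallest worst-case number of mistakes among learners of range $R$. The adversary sees all past coefficients. Our lower bounds hold on every run, so randomization does not help against it. For a deterministic learner the hard sequence can be fixed in advance.

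**Theorem 1.** *Let $r\ge23$, $0<\gamma\le1$ and $1\le R\le\infty$, and put $\Psi=\min\{\gamma^{-2},\,r^2+r/(\gamma R)\}$. Then*
$$\Omega(\Psi/\log r)\le M^*(r,\gamma,R)\le O(\Psi\log^2(2/\gamma)).$$

The proof is completed at the end of Section 5. Throughout we use the Sherman–Morrison formula. With $f=w\cdot z$, $\tau=\|z\|^2$ and $P=v^\top A^{-1}v$, one round produces the increments
$$\Delta\langle x,x'\rangle=-\frac{a\langle x,z\rangle\langle x',z\rangle}{1+a\tau},\quad \Delta(w\cdot x)=\frac{(c-af)\langle x,z\rangle}{1+a\tau},\quad \Delta P=\frac{2cf+c^2\tau-af^2}{1+a\tau}.\tag{1}$$

## 4 Online Kernel Optimization with Adaptive Targets

The algorithm below uses the predictive standard deviation as its target, clipped at $1/R$. Here $\mathbf K$ is the kernel matrix of the stored examples, and $\mathbf k$ is their vector of kernel values with the current example.

> **Algorithm 1** Kernel learning with adaptive targets
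>
> **Input:** $R$ and $\varepsilon$.
> **for** $t=1,2,\dots$ **do**
> 1. Let $\mathbf G=(\mathbf K+\mathrm{diag}(1/a_s))^{-1}$, where $s$ runs over the stored examples.
> 2. Predict with the sign of $\mathbf k^\top\mathbf G\,(\theta_sy_s)_s$, and compute $\tau_t=1-\mathbf k^\top\mathbf G\mathbf k$.
> 3. On a mistake, store the example with $a_t=\varepsilon/\tau_t$ and $\theta_t=\max\{\sqrt{\tau_t},1/R\}$.

This is a learner of range $R$ with $b=1$ and $\tau_t=\|z_t\|^2$.

**Theorem 2.** *Let $R<\infty$, $\Lambda=\log(1+R/(r\gamma))$ and $\varepsilon=\min\{\gamma R/16,\ 1/(64r\Lambda)\}$. On unit-norm data of rank at most $r$ and margin $\gamma$, the number of mistakes of Algorithm 1 is at most*
$$\max\{32\,r\Lambda/(\gamma R),\ 128\,r^2\Lambda^2\}.$$

**Remark:** For $R=1$ we have $r\Lambda\le1/\gamma$, so the bound is at most $128/\gamma^2$. For $R=1/\gamma$ it is within one logarithm of the ellipsoid bound.

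*Proof.* Let $M$ count the mistakes so far, and put $V=u\cdot v$ and $D=u^\top Au$. Then $V\ge\gamma\sum c_t$. By (1), a mistake raises $P$ by at most $c^2\tau=\varepsilon a\theta^2\le\varepsilon^2+\varepsilon c/R$.

Next, $u\cdot z_t\le\sqrt{D\tau_t}\le\theta_t\sqrt D$. Hence $D-1=\sum a_t(u\cdot z_t)^2\le V\sqrt D$, and so $\sqrt D\le1+V$. Since $V^2\le PD$,
$$\frac{V^2}{(1+V)^2}\le P\le\varepsilon^2M+\frac{V}{16}.$$
While $M\le1/(16\varepsilon^2)$, this excludes $V\in[1,2]$.

If $V<1$, then $\sqrt D<2$ and $\sqrt\tau\ge\gamma/2$. The next mistake therefore raises $V$ by at most $2\varepsilon\theta/\sqrt\tau\le2\varepsilon\max\{1,2/(\gamma R)\}\le1$. Here we used $r\Lambda\ge\log2$, which gives $\varepsilon\le1/44$. So $V<1$ as long as $M\le1/(16\varepsilon^2)$.

During this period $\sum a_t\le R/\gamma$, and thus $(1+\varepsilon)^M=\det A\le e^{r\Lambda}$. It follows that $M\le2r\Lambda/\varepsilon\le1/(32\varepsilon^2)$. Hence $M$ never reaches $\lfloor1/(16\varepsilon^2)\rfloor$, and $M\le2r\Lambda/\varepsilon$ always. □

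## 5 Limits of Online Kernel Sampling

### 5.1 Reduction to a Geometric Game

In *the game* on $\mathbb R^d$, the learner starts from $A=I$ and $v=0$. The adversary plays vectors $z$ with $w\cdot z=0$, not necessarily of unit length. The *state on a subspace* $L$ is the restriction to $L$ of $\langle\cdot,\cdot\rangle$ and of $x\mapsto w\cdot x$.

**Lemma 1.** *Let $z=\kappa z_1+z_2$, where $z_1\in L$, $w\cdot z_1=0$, and $z_2$ is uncorrelated with $L$. The round $(z,a,c)$ changes the state on $L$ exactly as the round $(z_1,a^*,c^*)$ would, where*
$$a^*=\frac{a\kappa^2}{1+a\|z_2\|^2},\qquad c^*=\frac{\kappa(c-a\,w\cdot z_2)}{1+a\|z_2\|^2}.$$

*Proof.* Substitute $\tau=\kappa^2\|z_1\|^2+\|z_2\|^2$ in (1). □

**Lemma 2.** *Suppose that against every learner of range $R$ the adversary can play $N$ rounds of the game on $\mathbb R^d$ with $|z|\le50$, and then exhibit a unit vector $u$ with $u\cdot z\ge\gamma_0$ for all played $z$. If $r\ge2d+3$, then $M^*(r,\gamma_0/200,R)\ge N$. Moreover, every forced mistake with $w\ne0$ is strict.*

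*Proof.* Changing $b$ or dividing all points by $100$ only rescales $w$ and the coefficients, and it preserves the targets. So assume that the strategy proposes $z_1\in L=\mathbb R^d$ with $|z_1|\le1/2$ and final margin $\gamma_0/100$.

Let $v_\perp$ be the projection of $v$ on $L^\perp$. Choose a unit vector $g\in L^\perp$ that is orthogonal to $v$ and $w$ and uncorrelated with $L$. This imposes at most $d+2$ linear conditions. Let $z_3=-Av_\perp/|v_\perp|^2$, which is uncorrelated with $L$ and has $w\cdot z_3=-1$. Play
$$z=(1+\vartheta)z_1+sg+\vartheta z_3,$$
where $\vartheta>0$ is small and $s>0$ makes $|z|=1$. If $v_\perp=0$, take $\vartheta=0$ and omit $z_3$.

Then $w\cdot z=-\vartheta$. By Lemma 1, the state on $L$ undergoes a round of the game. A target $\theta$ becomes $(\theta+\vartheta)/(1+\vartheta)\in[\theta,1]$, so the range is preserved. Taking $\vartheta|z_3|\le\gamma_0/200$ gives the margin.

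For small $\vartheta$ we also have $g\cdot z>0$, while $g\cdot v=0$. So $v_\perp$ is nonzero from the first nonzero $c_t$ onward, which gives strictness. □

Our adversaries confine their points to a shrinking subspace $L$, the *arena*. For $x\in\mathbb R^d$, let $x^L\in L$ satisfy $\langle x^L,z\rangle=x\cdot z$ for all $z\in L$. Define
$$[x,x']=\langle x^L,x'^L\rangle,\qquad [x]=[x,x]=\max_{z\in L}\frac{(x\cdot z)^2}{\|z\|^2}.$$
Let $\operatorname{tr}L$ be the trace of this form. It equals $\sum|f_i|^2$ over any $\langle\cdot,\cdot\rangle$-orthonormal basis $(f_i)$ of $L$. Hence it cannot grow when $L$ shrinks, and $|z|^2\le\|z\|^2\operatorname{tr}L$ on $L$.

The form $[\cdot,\cdot]$ plays the role of $A$ for the state on $L$. So a round of the game with $z\in L$ gives, for fixed $x$ and $x'$,
$$\Delta[x,x']=a(x\cdot z)(x'\cdot z),\qquad\Delta[x,w]=c\,(x\cdot z),\qquad\Delta[w]=\frac{c^2\tau}{1+a\tau}.\tag{2}$$
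The form of the arena $L\cap w^\perp$ is $[x]_\perp=[x]-[x,w]^2/[w]$, with $0/0=0$.

We use two bookkeeping operations.

- *Rescaling* divides $A$, $v$ and all future coefficients by a positive number. It changes neither $w$ nor the targets.
- *Deleting* $\zeta\in L$ replaces $L$ by its subspace uncorrelated with $\zeta$. If $x\cdot\zeta=0$, then $x^L$ is unchanged. A deletion may be dated back to just before an earlier round, provided that Lemma 1 applies to that round and all later points lie in the smaller arena. This lowers the weight of that round at the cost of one dimension.

### 5.2 Unrestricted Coefficients

**Theorem 3.** *For $r\ge2$ and $0<\gamma\le1$, we have $M^*(r,\gamma,\infty)=\Omega(\min\{r,1/\gamma\}^2/\log r)$.*

**Remark:** The adversary keeps $m$ candidate separators $u+\sigma e_i$. Each point has a tiny margin on $u$, and a margin about $m/8$ times larger on one candidate. If the learner assigns little weight, it is as slow as a Perceptron. If it assigns much weight, the adversary commits to a candidate that this weight has pushed away from $w$. A commitment consumes $m$ coordinates, so $m$ is doubled or halved according to the learner's behavior.

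*Proof.* For large $d$, we play $\Omega(d^2/\log d)$ rounds of the game with margin at least $1/(2d)$. The theorem follows from Lemma 2 with $d=\min\{\lfloor(r-3)/2\rfloor,\lfloor1/(400\gamma)\rfloor\}$. For bounded $d$, the mistake of the first round suffices.

Reserve a *pool* of $\lfloor d/2\rfloor$ coordinate vectors, and let $u$ start as another coordinate vector. Put $K=2\cdot10^4$. Play proceeds in stages, starting at level $0$. A stage at level $j$ takes $m=10^8\,2^j$ unused pool vectors $e_1,\dots,e_m$. We stop before the total number taken would exceed $h=d/(10^4K)$. The parameters of the stage are
$$\sigma^2=\frac{Km}{d},\quad\alpha=\frac{8\sigma}{m},\quad\epsilon=\epsilon_j=\sigma^2+\frac{10^{-4}}{\log_2d},\quad\ell_*=\frac{\epsilon}{\sigma^2},\quad n_*=\Big\lceil\frac{\epsilon}{2000\alpha^2}\Big\rceil .$$
They satisfy $\epsilon\le2\cdot10^{-4}$, $1\le\ell_*\le n_*$ and $\alpha^2n_*\le\epsilon/1000$. Let $\rho_j=1+\frac15\sum_{i<j}\epsilon_i\le2$.

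At the start of a stage at level $j$ we maintain the following conditions.

- The functional $w$ vanishes on the arena $L$.
- The unused pool vectors lie in $L$ and are orthogonal to $u$ and to all earlier points.
- $\operatorname{tr}L\le\rho_j\,d\,[u]$.

These hold initially. Rescale so that $[u]=1$. At least $d/3$ pool vectors are unused, and they all have the same value $[e]$. Hence $[e_i]\le6$. Also $[e_i,u]=0$, and $[e_i,e_{i'}]=0$ for $i\ne i'$.

**Step 1: the rounds.** The *load* of an index is the total weight of the rounds of this stage that chose it. We keep a working arena $L^\circ$, initially $L$, and play
$$z=\alpha p+q+\zeta_1+\zeta_2 .$$
The summands are chosen as follows. Step 3 shows that they exist.

- The vector $p\in L^\circ$ has $w\cdot p=0$, $u\cdot p=1$, $|\alpha p|\le1$ and $|\sigma e_i\cdot p|\le\frac12$ for all $i$. It is orthogonal to the pool vectors left for later stages.
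- Write $w_i=w\cdot e_i$. Among the two indices with smallest $|w_i|$, choose an index $i$ that is not the most loaded one, breaking ties arbitrarily. Set
$$q=e_i-\frac{w_i}{\sum_{i'\ne i}|w_{i'}|}\sum_{i'\neq i}\operatorname{sgn}(w_{i'})\,e_{i'},$$
or $q=e_i$ if $w_i=0$. Then $w\cdot q=0$, and the other coordinates of $q$ are at most $2/m$ in absolute value.
- The vectors $\zeta_1,\zeta_2,\zeta_3\in L^\circ$ are $\langle\cdot,\cdot\rangle$-orthonormal and uncorrelated with $p,e_1,\dots,e_m$. They are orthogonal to $u$, $w$ and the whole pool. On their span, $|\zeta|\le4\|\zeta\|$.

Consequently $w\cdot z=0$, $|z|\le10$, and
$$u\cdot z=\alpha,\qquad\big|e_{i'}\cdot z-\mathbf 1_{\{i'=i\}}\big|\le6/m.\tag{3}$$
So $u$ and every candidate $u+\sigma e_{i'}$ have product at least $\alpha/4\ge1/d$ with $z$.

A round is *heavy* if afterwards the load of its index exceeds $\ell_*$. We then delete $\zeta_2$ and $\zeta_3$ from $L^\circ$, dated just before the round. By Lemma 1, the round has weight at most $1$ as seen in $L^\circ$.

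The stage *succeeds* as soon as it has lasted at least $\ell_*$ rounds and two loads exceed $\ell_*$. If this has not happened after $n_*$ rounds, it *fails*.

**Step 2: bookkeeping.** All vectors deleted during the stage are orthogonal to $u$, to the current $w$ and to the $e_i$. They therefore preserve the brackets among these vectors. Every point retains $\zeta_1$, so $\tau\ge1$. By (2) and Cauchy–Schwarz, a round raises $[u,w]^2/[w]$ by at most $\alpha^2(a+1/\tau)$.

Suppose that all loads, computed with the weights seen in the arena under consideration, are at most $2\ell$ for some $\ell\ge\ell_*$. Put $G=\sigma^2\ell\ge\epsilon$. The total weight is at most $2m\ell$, so
$$\operatorname{tr}\le\rho_jd+200m\ell=d\Big(\rho_j+\frac G{100}\Big),\qquad\frac{[u,w]^2}{[w]}\le\alpha^2(2m\ell+n_*)\le\frac{G}{500}.\tag{4}$$

**Step 3: the next point exists.** Before any round, at most $\ell_*$ rounds have been heavy. Indeed, either fewer than $\ell_*$ rounds have been played, or at most one load exceeds $\ell_*$. In the latter case that index has not been chosen since its first heavy round.

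Thus the loads seen in $L^\circ$ are at most $2\ell_*$, and (4) holds there with $G=\epsilon$. In particular $\operatorname{tr}L^\circ\le3d$. By (2) and (3), $[\sigma e_i]\le6\sigma^2+3\epsilon\le9\epsilon$. Every $x$ in $C=\operatorname{conv}\{u\pm2\sigma e_i\}$ therefore satisfies
$$[x]_\perp^{1/2}\ge\sqrt{1-\epsilon}-6\sqrt\epsilon\ge\tfrac12 .$$
So the Euclidean projection of $C$ on $L^\circ\cap w^\perp$ has distance at least $(12d)^{-1/2}$ from the origin.

Let $x_*$ be the shortest point of this projection. Then $x\cdot x_*\ge|x_*|^2$ on $C$. Take $p=x_*/(u\cdot x_*)$. Positivity on $C$ gives $|\sigma e_i\cdot p|\le\frac12$, and $|\alpha p|^2\le768K/m\le1$. The later pool vectors lie in $L^\circ\cap w^\perp$ and are orthogonal to $C$, so they are orthogonal to $p$.

Each earlier stage has cost at most two dimensions (Step 4), and the present one at most $2\ell_*$. The conditions on the $\zeta$'s number at most $d/2+m+3$. They leave a subspace of dimension at least $d/4$. On it, the eigenvalues of $|\cdot|^2$ relative to $\|\cdot\|^2$ sum to at most $3d$. The three smallest are at most $16$, and their eigenvectors serve as $\zeta_1,\zeta_2,\zeta_3$.

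**Step 4: the end of a stage.** Discard $L^\circ$ and return to $L$, where all rounds have their true weights. Let $\ell$ be the maximum of $\ell_*$ and the second largest load.

Consider the last round that chose the most loaded index. Before that round the load of this index was at most $\ell$, by the choice rule. If the round has weight $a>\ell$, it was heavy. In that case put $\omega=1/\ell-1/a\in(0,1]$, and delete from $L$ the vector
$$\zeta=\omega\zeta_2+\sqrt{\omega-\omega^2}\,\zeta_3$$
of that round, dated just before it. Then $\|\zeta\|^2=\omega$, the vector $z-\zeta$ is uncorrelated with $\zeta$, and all later points lie in the smaller arena. By Lemma 1 the weight of the round becomes $\ell$.

Now all loads are at most $2\ell$, so (4) applies. The next arena will be $L\cap w^\perp$.

*After a failure*, we have $G=\epsilon$, and we keep $u$. By (4), the next value of $\operatorname{tr}L/(d[u])$ is at most
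$$\frac{\rho_j+\epsilon/100}{1-\epsilon/500}\le\rho_{j+1}.$$
We move to level $j+1$.

*After a success*, two indices, say $1$ and $2$, have load at least $\ell$. Put $x_i=\sigma e_i$. By (2) and (3), for $i=1,2$,
$$[x_i]\ge0.9\,G,\qquad|[x_1,x_2]|\le100\,G/m,\qquad[u,x_i]\ge-100\,G/m .$$
The cosine between $x_1$ and $x_2$ in the form $[\cdot,\cdot]$ is at most $0.1$ in absolute value. Their squared cosines with $w$ therefore sum to at most $1.1$. So one of them, call it $x$, has $[x,w]^2/[w]\le0.55\,[x]$. Using (4) and $(s+t)^2\le5s^2+\frac54t^2$, we get
$$[u+x]_\perp\ge1-\frac{200G}m+\Big(1-\frac54\cdot0.55\Big)[x]-\frac G{100}\ge1+\frac G4 .$$
Replace $u$ by $u+x$. Since $G\ge\epsilon$, the next value of $\operatorname{tr}L/(d[u])$ is at most
$$\frac{\rho_j+G/100}{1+G/4}\le\rho_j-\frac{\epsilon_j}5 .$$
We move to level $\max\{j-1,0\}$. In both cases the conditions for starting a stage hold again.

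**Step 5: counting.** Later stages change $u$ only in directions orthogonal to the points of earlier stages. Also $|u|^2\le1+Kh/d\le2$. So the final margin is at least $1/(2d)$.

Since $m$ at most doubles between stages, more than $h/3$ pool vectors have been taken when we stop. A failed stage lasts $n_*=\Omega(md/\log d)$ rounds. A stage at level $0$ lasts at least $\ell_*=\Omega(md/\log d)$ rounds, because $m$ is then a constant. Each success at a level $j\ge1$ can be matched with a distinct earlier failure at level $j-1$, which took half as many vectors.

Hence failed stages and stages at level $0$ account for at least $h/9$ vectors. Together they last $\Omega(hd/\log d)=\Omega(d^2/\log d)$ rounds. □

### 5.3 Targets of Bounded Range

**Theorem 4.** *For $r\ge23$, $0<\gamma\le1$ and $1\le R<\infty$,*
$$M^*(r,\gamma,R)=\Omega\big(\min\{r/(\gamma R),\ 1/(\gamma R)^2\}\big).$$
*This holds even if the separator is fixed in advance and known to the learner.*

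**Remark:** The adversary mixes *thin* points, with $u\cdot z=\gamma$, and *wide* points, with $u\cdot z=1$. Targets of range $R\ll1/\gamma$ cannot be proportional to both margins. Weight on thin points builds up the part of $w$ transverse to $u$, and wide points hold down the part along $u$.

*Proof.* Put $\delta=10^{-10}$ and $\Gamma=\gamma R$, and let $k\ge3$ be an integer with $k\Gamma\le\delta$. For a fixed unit vector $u$, we play $N=\lfloor\delta k/\Gamma\rfloor$ rounds of the game on $\mathbb R^{3k+1}$ with $u\cdot z\ge\gamma$ and $|z|\le50$. The theorem follows from Lemma 2, on replacing $\gamma$ by $200\gamma$ and taking the largest admissible $k\le(r-5)/6$. If there is none, one mistake suffices. Set $\lambda=k\gamma/R$, so that
$$\lambda R^2=k\Gamma\le\delta,\qquad\gamma^2/\lambda=\Gamma/k,\qquad N\gamma^2\le\delta\lambda .$$

**Step 1: one round.** For the arena $L$, let $F=L\cap u^\perp$ and define
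$$D=[u],\quad p=\frac{u^L}D,\quad\mu=w\cdot p,\quad U=D(\mu-1),\quad S=\max_{\xi\in F}\frac{(w\cdot\xi)^2}{\|\xi\|^2},\quad B=\max_{\xi\in F}\frac{|\xi|^2}{\|\xi\|^2}.$$
Then $u\cdot p=1$, the vector $p$ is uncorrelated with $F$, and $[w]=D\mu^2+S$.

Let $g\in F$ minimize $\|g\|$ subject to $w\cdot g=1$. It has $\|g\|^2=1/S$ and is uncorrelated with $F\cap w^\perp$. When $S=0$ we will have $\mu=0$, and we take $g=0$. We play
$$z=\alpha p+\eta,\qquad\eta=-\alpha\mu g+\zeta,\qquad\zeta\in F\cap w^\perp .$$
Thin rounds have $\alpha=\gamma$. Wide rounds have $\alpha=1$ and $\zeta=0$.

Put $\kappa=\|\eta\|^2$, $\tilde a=a/(1+a\alpha^2/D)$ and $\pi=\tilde a\alpha^2/D<1$. Primes denote values after the round. From (2), and because $u^L$ gains $a\alpha z$,
$$\begin{gathered}D'=D+a\alpha^2,\qquad U'=U+a\alpha(\theta-\alpha),\qquad\mu'=(1-\pi)\mu+\pi\theta/\alpha,\\ p'=p+\frac\pi\alpha\,\eta,\qquad S'=S+\tilde a\Big((\theta-\alpha\mu)^2-\frac{\theta^2}{1+\tilde a\kappa}\Big).\end{gathered}\tag{5}$$
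By (1), the inverse Gram matrix of $\langle\cdot,\cdot\rangle$ on $F$ gains $\tilde a\eta\eta^\top$, so $B'\le B(1+\tilde a\kappa)$. Always $\mu\ge0$. In a wide round,
$$U'\le U,\qquad S'\ge S+\tilde a\mu(\mu-2)\ge S-\tilde a,\qquad B'\le B(1+\tilde a\mu^2/S).\tag{6}$$

Play is divided into epochs and is cut off after $N$ rounds. A subscript $0$ marks the start of the current epoch, where we require
$$D_0\ge\tfrac1{20},\qquad U_0\le\tfrac1{40},\qquad\mu_0^2\le\tfrac52S_0.\tag{7}$$
These imply $\mu_0\le3/2$. They hold initially, with $B_0=1$.

**Step 2: the thin phase.** An epoch starts with thin rounds. Fix $k$ mutually uncorrelated planes in $F$. The load of a plane is the sum of $\tilde a$ over the rounds that used it. In each round, choose $\zeta$ in a least loaded plane, with $w\cdot\zeta=0$ and $\|\zeta\|_0^2=\lambda$. Call the round *heavy* if $\tilde a\ge1/\lambda$. The phase ends after a round that is heavy or leaves $S\ge144$.

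The first $k$ heavy rounds of the game are *capped*, as follows. Choose $\bar\zeta\in F\cap w^\perp$ uncorrelated with $\zeta$, with $\|\bar\zeta\|=\|\zeta\|$. Delete $(\zeta-\bar\zeta)/2$, dated just before the round. This preserves $p,g,D,\mu,S$ and does not raise $B$. By Lemma 1, it replaces $\zeta$ by $(\zeta+\bar\zeta)/2$ and adds $\|\zeta\|^2/2$ to $1/\tilde a$. There are no other deletions, so $\dim F\ge2k$ throughout.

Let $x=\gamma\sum\tilde a\theta$ and $Q=\lambda\sum(\tilde a\theta)^2$, summed over the phase so far. By Cauchy–Schwarz, $x^2\le\delta Q$. We claim that before each round of the phase,
$$x\le10^{-3},\qquad\mu^2\le10S,\qquad\|\xi\|^2\ge\tfrac12\|\xi\|_0^2\quad(\xi\in F).\tag{8}$$

This holds before the first round. Assume it holds up to the current round. Then $\kappa\in[\lambda/2,2\lambda]$ before capping. After capping, $\kappa\in[\lambda/4,2\lambda]$ and $\tilde a\in[2/(3\lambda),4/\lambda]$. Unless the round is heavy and uncapped, (5) gives
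$$\Delta S\ge\lambda(\tilde a\theta)^2/8-2\gamma\mu\tilde a\theta,\qquad\Delta\mu\le20\gamma\tilde a\theta .$$
Summing, and using $2\mu_0x\le S_0/2+5x^2$, we obtain
$$S\ge S_0+Q/8-2\mu_0x-20x^2\ge S_0/2+Q/10.\tag{9}$$
Hence $\mu^2\le2\mu_0^2+800x^2\le10S$. Moreover $\pi\le80\gamma^2/\lambda\le\frac12$, so $a\le2\tilde a$ and $U\le\frac1{40}+2x$.

If the phase continues, then $Q<1440$. So $x\le10^{-3}$, and every round so far has $\lambda\tilde a\le R\sqrt{\lambda Q}\le10^{-3}$. The average load is at most $x/\lambda$. By the greedy choice, the largest load is at most $2\cdot10^{-3}/\lambda$. In $\|\cdot\|_0$-orthonormal coordinates on $F$, it follows that
$$\sum\tilde a\,\eta\eta^\top\preceq\Big(40\gamma^2\sum\tilde a+4\cdot10^{-3}\Big)I\preceq(40\Gamma x+4\cdot10^{-3})I\preceq I .$$
This proves (8).

Call the epoch *regular* unless its thin phase ends with an uncapped heavy round. In a regular epoch, let $X$ be the value of $S$ after the thin phase. By (9), a capped round gives $X\ge1/(23k\Gamma)$. In every regular epoch we then have
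$$X\ge144,\qquad B\le18B_0,\qquad U\le\tfrac1{40}+2\sqrt{10\delta X}\le\sqrt X/100.\tag{10}$$

**Step 3: recovery in an irregular epoch.** In this step $a,\tilde a,\theta,\pi$ refer to the uncapped heavy round. Before it, $\mu\le1.6$, $U\le1/20$ and $B\le2B_0$. After it, (5) gives
$$S\ge\frac{\tilde a\theta^2}4\ge\frac1{4k\Gamma},\qquad\frac BS\le\frac{24\lambda B_0}{\theta^2},\qquad\mu\le\frac\theta\gamma,\qquad U\le\frac1{20}+a\gamma\theta .$$
Now play wide rounds while $\mu>2$. By (5) and (6), $\mu$ and $U$ do not increase and $S$ does not decrease. We claim that $U\le32\Gamma S$ whenever $2<\mu\le1/(4\Gamma)$, and that $U\le S/40$ at the end.

- Suppose $\pi\le\frac12$. Then $a\gamma\theta\le8\Gamma S$, so $U\le S/40$. If the heavy round left $\mu>2$, then $20\gamma\tilde a\theta>0.4$, and hence $U\le4a\gamma\theta\le32\Gamma S$.
- Suppose $\pi>\frac12$. Then the heavy round left $\mu\ge1/(2\Gamma)$. By (5) and (6), a wide round with $\mu\ge3$ has $\Delta S\ge U(\mu-\mu')/2$. So $S\ge U/(8\Gamma)$ from the time that $\mu\le1/(4\Gamma)$.

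By (6), each of these wide rounds multiplies $S/B$ by at least $1-\min\{2/\mu,4U/S\}$. By the claim, this is at least $1-128\Gamma\ge e^{-200\Gamma}$. If there are $n$ such rounds, then throughout them
$$B/S\le24\lambda B_0\,\theta^{-2}e^{200\Gamma n}.\tag{11}$$
Let $X$ be the final value of $S$.

**Step 4: the wide phase.** In both kinds of epoch we now have $U\le X/40$ and $U_+^2/D\le X/20$. In a regular epoch this follows from (10). In an irregular one it follows because $\mu\le2$ gives $U\le D$.

Play wide rounds while $D<X/20$. Since $\tilde a\le\min\{a,D\}$, these rounds have $\sum\tilde a\le X/10$. Hence $S\ge0.9X$ throughout. Also $\mu\le1+U_+/D$ and $\tilde a/D^2=1/D-1/D'$, so
$$\sum\tilde a\mu^2\le X/5+X/10=0.3X .$$
By (6), $B$ at most doubles. Finally rescale by $X$, which divides $D,U,S,B$ by $X$. Then $S\ge0.9$, and (7) holds for the next epoch.

**Step 5: the points stay bounded.** By (10) and (11), an epoch multiplies $B_0$ by at most

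- $1/4$ if it is regular;
- $828k\Gamma$ if it is regular and contains a capped round;
- $e^{200\Gamma n}/4$ if it is irregular.

All $k$ capped rounds precede the first irregular epoch, and $\Gamma N\le\delta k$. Therefore $B_0\le4^{-j}$ in epoch $j=0,1,\dots$. In every irregular epoch, moreover, $B_0e^{200\Gamma n}\le(1000k\Gamma)^k$. The following estimates also cover an epoch that is cut off.

In a regular epoch, thin rounds have $|\eta|\le2\sqrt{\lambda B_0}$. By (5) and (8), they move $p$ in total by at most
$$40\sqrt{\lambda B_0}\,\big(10^{-3}R+4\gamma/\lambda\big)\le\sqrt{B_0}.$$
Its wide rounds have $|g|^2\le40B_0/X$ and $\mu\le1+\sqrt X/5$, so $|\eta|\le2\sqrt{B_0}$. By Cauchy–Schwarz, they move $p$ by at most
$$\sum\frac{\tilde a\mu|g|}D\le\sqrt{0.3X\cdot20\cdot40B_0/X}\le16\sqrt{B_0}.$$
So all regular epochs together move $p$ by at most $34$.

In an irregular epoch, the wide rounds have $\mu\le\theta/\gamma$, with $\theta$ as in Step 3. Together with (8), (11) and Step 4, this shows that every round of the epoch has
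$$|\eta|^2/\alpha^2\le54\,(k/\Gamma)(1000k\Gamma)^k .$$
Since $k\ge3$, the square of the sum of $|\eta|/\alpha$ over all irregular epochs is at most
$$54\,\delta^2(k/\Gamma)^3(1000k\Gamma)^k\le54\,\delta^2\,10^9k^6\,10^{-7(k-3)}\le1 .$$
By (5), these rounds move $p$ by at most $1$. Hence $|p|\le36$, $|\eta|\le2$ and $|z|\le50$ in all $N$ rounds. □

*Proof of Theorem 1.* The function $M^*$ is nonincreasing in $R$. For the upper bound, apply Theorem 2 with range $1$ and with range $\min\{R,1/\gamma\}$, and take the better bound.

For the lower bound, suppose first that $r\le1/(\gamma R)$. Then Theorem 4 gives $\Omega(r/(\gamma R))=\Omega(\Psi)$. Otherwise $\Psi\le2\min\{r,1/\gamma\}^2$, and Theorem 3 applies. □

## 6 Comparison with Existing Algorithms

The following algorithms fall under Definition 1. The last column gives the best worst-case bound for the whole class, up to the factors in Theorem 1.

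| Range | Members | Best bound in the class |
|---|---|---|
| $R=1$ | OKL, OKSG and AKSG with any weights, second-order Perceptron, AROW | $\min\{\gamma^{-2},\,r/\gamma\}$ |
| $1<R<\infty$ | Algorithm 1 | $\min\{\gamma^{-2},\,r^2+r/(\gamma R)\}$ |
| $R=\infty$ | Perceptron, full-matrix confidence-weighted learning, ellipsoid method | $\min\{\gamma^{-2},\,r^2\}$ |

The last row covers every rule that adds a nonnegative multiple of $zz^\top$ to $A$ and moves $w$ along $A^{-1}z$. By (1), any step length corresponds to some $c$. Multiplying the matrix by a scalar, as the ellipsoid method does, is a rescaling.

Theorem 3 also shows how far the $O(r\log T)$ term of Yang and Li (2020) can be taken. Let $\gamma=1/r$. Every rank-one learner can be made to err in all $T=\Theta(r^2/\log r)$ rounds of a sequence on which a comparator $u$ of norm $r$ has zero hinge loss. Halving makes only $O(r\log r)$ mistakes on such sequences. So no rank-one learner has a mistake bound of the form "hinge loss plus $r\cdot\mathrm{polylog}(T,|u|)$". This is consistent with their Theorem 2, which also has a term in $|u|^2$, and it shows that such a term cannot be made polylogarithmic.

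## 7 Conclusion

We determined, up to logarithmic factors, the best mistake bound that weighting, sampling and choice of targets can give a rank-one learner on separable data. Adaptive targets remove the polynomial dependence on the margin. Going substantially below $\min\{r^2,\gamma^{-2}\}$ requires a different kind of update, such as one that revisits stored examples.

The logarithmic gaps remain open, and our constants are not optimized. The hard sequences are feature vectors chosen adaptively. We make no claim for a fixed graph kernel known in advance, or for randomized learners facing an oblivious adversary.

## References

Moïse Blanchard. Gradient descent is Pareto-optimal in the oracle complexity and memory tradeoff for feasibility problems. arXiv:2404.06720, 2024.

Robert G. Bland, Donald Goldfarb, and Michael J. Todd. The ellipsoid method: A survey. *Operations Research*, 29(6), 1981.

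Nicolò Cesa-Bianchi, Alex Conconi, and Claudio Gentile. A second-order Perceptron algorithm. *SIAM J. Comput.*, 34(3):640–668, 2005.

Nicolò Cesa-Bianchi, Claudio Gentile, and Luca Zaniboni. Worst-case analysis of selective sampling for linear classification. *J. Mach. Learn. Res.*, 7:1205–1230, 2006.

Koby Crammer, Mark Dredze, and Fernando Pereira. Exact convex confidence-weighted learning. In *NIPS*, 2008.

Koby Crammer, Alex Kulesza, and Mark Dredze. Adaptive regularization of weight vectors. In *NIPS*, 2009.

Daniel Dadush, László A. Végh, and Giacomo Zambelli. Rescaling algorithms for conic feasibility. *Math. Oper. Res.*, 45(2), 2020. arXiv:1611.06427.

John Dunagan and Santosh Vempala. A simple polynomial-time rescaling algorithm for solving linear programs. *Math. Program.*, 114, 2008.

Ronald L. Graham. Bounds for certain multiprocessing anomalies. *Bell System Technical Journal*, 45, 1966.

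Nick Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2, 1988.

Annie Marsden, Vatsal Sharan, Aaron Sidford, and Gregory Valiant. Efficient convex optimization requires superlinear memory. In *COLT*, 2022.

Edward Moroshko and Koby Crammer. Weighted last-step min-max algorithm with improved sub-logarithmic regret. *Theor. Comput. Sci.*, 558, 2014. arXiv:1301.6058.

Arkadi Nemirovski and David Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

Albert Novikoff. On convergence proofs on perceptrons. In *Symposium on the Mathematical Theory of Automata*, 1962.

Naum Z. Shor. *Minimization Methods for Non-Differentiable Functions*. Springer, 1985.

Pravin M. Vaidya. A new algorithm for minimizing convex functions over convex sets. *Math. Program.*,
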